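# The Large-Sample Limit of the F-score Game: Scale Invariance and Inconsistency under Additive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial prediction trains a classifier for the F-score by solving a zero-sum game over labelings of the whole sample. We ask what this game learns as the sample grows. We assume i.i.d. data, additive features that are dense in $L^1$, slowly vanishing regularization, and predictions drawn from the equilibrium on a test sample of the same size.

We identify the limiting predictors and show that they are unchanged when the class probability $\eta$ is multiplied by a constant $c\in(0,1]$. The optimal classifier does change. If $\eta$ has an atomless law whose support is an interval containing zero, the method is therefore inconsistent for all but at most one value of $c$. When the best F-score $F^*$ is small, the limiting median test score has order $(F^*)^2$ in the worst case. The same invariance keeps the limiting mean score within $0.181$ of $F^*$ when an unknown fraction of positive training labels is missing at random. Finally, fixing the adversary's number of positives restores consistency and reduces the game from $O(n^2)$ to $2n$ variables.

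## 1 Introduction

The F-score does not decompose over examples, which makes it hard to optimize directly. Adversarial prediction [1] addresses this with a game. A predictor chooses a distribution over labelings of the sample, an adversary chooses another that matches the observed feature statistics, and the payoff is the F-score between the two. Shi, Zhang and Yu [2] reduced this game from $2^n$ to $O(n^2)$ variables, with one block of marginals for each possible number of positives, and solved it by Bregman variance reduction. Fathony and Kolter [3] extended the reduction to many other metrics.

A main argument for the framework is its Fisher consistency [3–6]. Those guarantees use potentials rich enough to determine every statistic of the label vector on which the metric depends. The game solved in [2] has only additive potentials, with one score per example. It also sees a single label vector, whose length is the sample size, so the game itself changes as data arrive. To our knowledge, the basic statistical question about it has not been asked: *which classifier does it converge to?*

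Known negative results do not answer this question. Marginals do not determine the F-optimal prediction when labels are dependent [7]. In that multi-label setting, calibrated convex surrogates need quadratically many scores [8], and structured SVMs are inconsistent [9]. Here the labels are independent given the features. One score per example is then enough, and thresholding an estimate of the class probability is consistent [10, 11]. One might expect the game to be consistent too.

We show that it is not. All of our results assume dense features, a regularization weight with $\lambda_n\to0$ and $n\lambda_n\to\infty$, and prediction by the equilibrium strategy.

- The limiting predictors are maximin strategies of a population game in which the adversary must match $\eta$ but may correlate the labels (Section 3).
- These strategies are the same for $\eta$ and $c\eta$. For continuously distributed $\eta$ with support $[0,\bar\eta]$, at most one scale $c$ is learned correctly (Section 4).
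- We find the exact minimum of the game's value given the optimal score $F^*$. We also prove matching worst-case bounds of order $(F^*)^2$ on each fixed quantile of the test score (Section 5).
- Keeping just one of the adversary's $n$ blocks in [2] makes the method consistent (Section 6).

The failure is visible on ordinary distributions. Suppose 10% of a population has positive rate $0.35$, the rest has rate $0.09$, and the feature identifies the group. The best F-score is $0.324$, whereas the mean test score of the game converges to $0.248$.

## 2 The F-score Game and Its Population Version

Let $x$ have law $\mu$ on the unit ball of a separable Hilbert space. Its label is positive with probability $\eta(x)$, and $\pi:=\int\eta\,d\mu>0$. For vectors in $\mathbb R^n$ we write $\langle u,v\rangle=\frac1n\sum_iu_iv_i$ and $|u|=\frac1n\sum_i|u_i|$. For functions, the same symbols denote integrals against $\mu$. In both cases

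$$F(u,v):=\frac{2\langle u,v\rangle}{|u|+|v|}.$$

We set $F(0,0)=0$. All results also hold if the finite games below use $F(0,0)=1$.

**Training.** Given i.i.d. data $X=[x_1,\dots,x_n]$ with labels $\tilde y\in\{0,1\}^n$, define

$$W(\psi):=\max_p\min_{z\in\{0,1\}^n}\big\{\mathbb E_{y\sim p}F(y,z)-\langle\psi,z\rangle\big\},\qquad J_n(\theta):=\langle X^\top\theta,\tilde y\rangle+W(X^\top\theta),\tag{1}$$

where $p$ ranges over distributions on $\{0,1\}^n$. The learner computes the maximizer $\hat\theta$ of $J_n(\theta)-\frac{\lambda_n}2\|\theta\|^2$. This is the problem in [2, Eq. (129)], written before marginalization.

**Prediction.** Let $(X^\circ,\tilde y^\circ)$ be an independent test sample of size $n$. Without seeing $\tilde y^\circ$, the learner picks any maximizer $p$ in $W(X^{\circ\top}\hat\theta)$ and draws $y\sim p$. Its test score is

$$T_n:=F(y,\tilde y^\circ).$$

The following assumption is in force throughout.

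**Assumption 1.** The functions $x\mapsto\theta^\top x$ are dense in $L^1(\mu)$, $\lambda_n\to0$, and $n\lambda_n\to\infty$.

One-hot features on a finite set satisfy the density condition, as does the feature map of a Gaussian kernel. Our negative results therefore do not come from a misspecified model.

**Benchmark.** Let $\mathcal H$ be the set of measurable $[0,1]$-valued functions, with the weak topology of $L^2(\mu)$. The optimal score is $F^*(\eta):=\max_{h\in\mathcal H}F(h,\eta)$. Clearing the denominator gives the familiar threshold rule [10, 11]:

$$h\text{ is optimal}\iff h\text{ maximizes }\langle\,\cdot\,,\ \eta-\tfrac12F(h,\eta)\rangle\text{ over }\mathcal H.\tag{2}$$

The method is *consistent* for $(\mu,\eta)$ if $T_n\to F^*(\eta)$ in probability.

**Population game.** Let $\mathcal Q(\eta)$ be the set of distributions on $\mathcal H$ with mean $\eta$. For a distribution $p$ on $\mathcal H$, put $\Psi_p(g):=\mathbb E_{h\sim p}F(h,g)$ and

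$$G(p,\eta):=\min_{q\in\mathcal Q(\eta)}\mathbb E_{g\sim q}\Psi_p(g),\qquad V(\eta):=\max_pG(p,\eta).\tag{3}$$

We denote the set of maximizers by $\mathcal M(\eta)$. Independent labels correspond to $q=\delta_\eta$. Any other $q$ first draws a random class probability $g$, which correlates the labels. Worst cases with fixed marginals are standard in robust optimization [12].

**Lemma 1.** *The extrema in (3) are attained, and*

$$G(p,\eta)=\sup_{\psi\in L^\infty}\min_{g\in\mathcal H}\{\Psi_p(g)+\langle\psi,\eta-g\rangle\},\tag{4}$$

$$V(\eta)=\sup_{p\text{ finitely supported}}G(p,\eta)=\min_{q\in\mathcal Q(\eta)}\max_{h\in\mathcal H}\mathbb E_{g\sim q}F(h,g).\tag{5}$$

All proofs are in the appendices.

## 3 The Large-Sample Limit

Additive features constrain only the mean of the adversary's labeling. Its freedom to correlate labels thus survives in the limit.

**Theorem 1.** *Under Assumption 1, $J_n(\hat\theta)\to V(\eta)$ in probability. Every subsequence has a further subsequence along which $T_n$ converges in distribution to $F(h,\eta)$, where $h\sim p$ for some $p\in\mathcal M(\eta)$.*

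In particular, $\liminf\mathbb ET_n\ge V(\eta)$, since $\delta_\eta\in\mathcal Q(\eta)$. The limit of $T_n$ need not be a constant, as the following solvable family shows.

**Proposition 1.** *Let $b>0$, $N>b(b+2)$ and $\eta_1\in(0,1]$. Consider two groups with masses in the ratio $1:N$, one-hot features, and class probabilities $\eta_1$ and*

$$\eta_2=\eta_1\,\frac{\sigma+b/N}{1+\sigma},\qquad\text{where }\sigma=\frac{2(N+2)(N-b^2-2b)}{N(b+2)(N+b+2)}.$$

*Then $\mathcal M(\eta)$ has a single element. It selects exactly the first group with probability $\rho$ and otherwise labels everything positive, where*

$$\frac{\rho}{1-\rho}=\frac{(N+2)(b+2)^2}{2(N+b+2)^2}.\tag{6}$$

The example in the introduction has $N=9$, $b=2$ and $\eta_1=0.35$, so $\eta_2=0.09$ and $\rho=88/257$. The first group scores $35/108$, which is optimal. With probability about $0.66$, however, the learned predictor ignores the feature and scores $58/279$.

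## 4 Scale Invariance and Inconsistency

The odds in (6) do not depend on $\eta_1$. This reflects a general identity, which is our main structural result.

**Theorem 2.** *For every distribution $p$ on $\mathcal H$,*

$$G(p,\eta)=\sup\big\{\langle\psi,\eta\rangle:\ \psi\in L^\infty,\ \langle\psi,g\rangle\le\Psi_p(g)\text{ for all }g\in\mathcal H\big\}.\tag{7}$$

*Consequently $V(c\eta)=cV(\eta)$ and $\mathcal M(c\eta)=\mathcal M(\eta)$ for every $c\in(0,1]$.*

Intuitively, the adversary gains by moving positives from its small labelings into its large ones, where each is worth less to the predictor. It therefore leaves the labeling empty as often as it can. Rescaling $\eta$ then changes only how often the labeling is nonempty.

The optimal classifier behaves differently. By (2) it thresholds $\eta$ at $F^*(c\eta)/(2c)$, which increases strictly as $c$ decreases. We show that $\mathcal M(\eta)$ cannot contain two of these threshold rules, so no tie-breaking among equilibria avoids the following conclusion.

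**Theorem 3.** *Let Assumption 1 hold. Suppose the law of $\eta(x)$ has no atoms and its support is an interval $[0,\bar\eta]$. Then for every $c\in(0,1]$, with at most one exception, training and testing with class probability $c\eta$ gives*

$$\limsup_{n\to\infty}\mathbb ET_n<F^*(c\eta).$$

The hypothesis holds, for example, for any nonconstant logistic model with Gaussian inputs and Gaussian kernel features.

Scale invariance also has a benefit. In learning from positive and unlabeled data, erasing positive labels at random replaces $\eta$ by $c\eta$ for an unknown $c$ [13].

**Corollary 1.** *Fix $c\in(0,1]$. Suppose each positive training label is independently changed to zero with probability $1-c$, while the test labels are intact. Under Assumption 1, the conclusion of Theorem 1 about $T_n$ still holds, with the same $\eta$ and $\mathcal M(\eta)$.*

Such immunity is known for the balanced error and the AUC [14]. F-optimal classifiers do not have it. For instance, let $\eta=1$ on a set of mass $\epsilon$ and $\eta=1-\epsilon$ elsewhere. For small $c$, the optimal classifier for $c\eta$ selects only the small set. Its score on the true labels is $O(\epsilon)$, although $F^*(\eta)\ge1-\epsilon$.

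## 5 How Much F-score Is Lost

Define

$$\Gamma(f):=\frac{8f^2}{(2+f)^2}\ \text{ for }f\le\tfrac23,\qquad\Gamma(f):=\frac f{2-f}\ \text{ for }f\ge\tfrac23.$$

Then $\Gamma(f)\ge f^2$. The difference $f-\Gamma(f)$ is largest at $f=2\sqrt5-4$, where it equals $5\sqrt5-11<0.181$.

**Theorem 4.** *Let Assumption 1 hold, write $F^*=F^*(\eta)$, and let $\delta\in(0,1)$.*

1. *For every distribution, $\liminf\mathbb ET_n\ge V(\eta)\ge\Gamma(F^*)$. For each value of $F^*\in(0,1]$, some two-group distribution has $V(\eta)=\Gamma(F^*)$.*
2. *For every distribution, $\limsup\Pr\big(T_n\le\frac{\delta}{72}(F^*)^2\big)\le\delta$.*
3. *For each value of $F^*\in(0,\delta/8)$, some two-group distribution has $\liminf\Pr\big(T_n\le\frac{32}\delta(F^*)^2\big)\ge1-\delta$.*

Thus each fixed quantile of the limiting score has worst-case order $(F^*)^2$ as $F^*\to0$. By Corollary 1, the guarantees in parts 1 and 2 remain valid with randomly missing positive labels.

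The square arises because a classifier with precision $P$ and recall $R$ is guaranteed $2PR/(1+R)$ against a correlating adversary, and sometimes no more. Up to a factor of two this is the product $PR$, which Lee and Liu [15] used, after normalization, as a substitute for the F-score on positive and unlabeled data.

## 6 Consistency with a Single Block

The $n$ adversarial blocks in [2] allow the adversary to randomize its number of positives. That this count is the relevant statistic for the F-score is known from [3, 7]. We now remove the randomization.

Let $s=|\tilde y|$ be the fraction of positive training labels. Define $W_s$ as in (1), with the minimum restricted to $|z|=s$. The potentials remain additive.

**Theorem 5.** *Use $W_s$ in place of $W$ for both training and prediction. Under Assumption 1, $T_n\to F^*(\eta)$ in probability. Moreover, for $s>0$,*

$$W_s(\psi)=\max_{w\ge0,\ |w|+s\|w\|_\infty\le2}\ \ \min_{u\in[0,1]^n,\ |u|=s}\ \langle w-\psi,u\rangle.\tag{8}$$

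Equation (8) is a bilinear game in $2n$ variables. Its change of variables is that of Charnes and Cooper [16], which was applied to F-score surrogates in [17]. Consistent F-score learners already exist [10, 11]. The role of Theorem 5 is to show that the quadratic size of the formulation and its inconsistency have the same cause.

## 7 Conclusions and Future Work

With dense additive features, the F-score game learns a scale-invariant predictor. This predictor tolerates missing positive labels, but it is inconsistent and can square the attainable score. Fixing the adversary's count removes the inconsistency.

Our sharp bounds concern the game's value and the quantiles of the test score. For the *mean* test score, we show only that the worst case lies between $(F^*)^2$ and $33(F^*)^{3/2}$ when $F^*<1/64$. The exact exponent is open. We have also not analyzed decoders that discard the equilibrium, such as tuning a threshold on the learned scores.

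## A Proofs for Section 2

We use the following form of the minimax theorem [18]. If a function on a product of two convex sets is affine in each argument, and is continuous in the minimizing argument, whose domain is compact, then $\min\sup=\sup\min$.

*Proof of Lemma 1.* The space $\mathcal H$ is compact and metrizable. Hence so are the set of distributions on $\mathcal H$ and its closed subset $\mathcal Q(\eta)$. The weak and norm topologies have the same Borel sets, so $F$ is jointly measurable. It lies in $[0,1]$ and is continuous in each argument, being identically zero when the other argument is zero.

By dominated convergence, $\Psi_p(g)$ is continuous in $g$ and $\mathbb E_qF(h,g)$ is continuous in $h$. The minimum in (3) is therefore attained. The function $G(\cdot,\eta)$ is upper semicontinuous, so its maximum is attained too.

For (4), apply the minimax theorem to $\mathbb E_q[\Psi_p(g)+\langle\psi,\eta-g\rangle]$, with $q$ unrestricted. The supremum over $\psi$ is infinite unless $q\in\mathcal Q(\eta)$.

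The minimax theorem with $q\in\mathcal Q(\eta)$ and finitely supported $p$ gives the second equality in (5). Finally, $V(\eta)$ is at least the middle term by definition, and at most the last term by Fubini's theorem. ∎

## B Proofs for Section 3

Let $d_1$ denote the 1-Wasserstein distance on $\mathbb R$. If $\mu$ is supported on the unit ball and $\mu_n$ is its empirical measure, then

$$\mathbb E\sup_{\|v\|\le1}d_1(v_\#\mu_n,v_\#\mu)\le C/\sqrt n\tag{9}$$

for a universal constant $C$ [19, Theorem 1.1]. Here $v_\#\mu$ is the law of $v^\top x$. The bound is dimension-free, so it extends to separable Hilbert spaces by projection.

*Proof of Theorem 1.* Write $V=V(\eta)$. Taking $z=\tilde y$ shows $J_n\le1$, and clearly $J_n(0)\ge0$. Hence $\|\hat\theta\|\le B:=\sqrt{2/\lambda_n}=o(\sqrt n)$.

**Step 1: the training value.** Fix $\epsilon>0$. Lemma 1 gives a finitely supported $p$ and a bounded $\psi$ with

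$$\Psi_p(g)+\langle\psi,\eta-g\rangle\ge V-\epsilon\quad\text{for all }g\in\mathcal H.$$

Approximate $\psi$ and the nonzero atoms of $p$ uniformly by simple functions. At the cost of another $\epsilon$, we may assume that all of them are constant on the cells of one finite partition, whose cells have positive mass.

Suppose cell $j$ contains $n_j$ training points. Given an atom $h$ with value $h_j$ on that cell, let $y$ select $\lfloor n_jh_j\rfloor$ of these points uniformly at random. Given $z$, let $g_z\in\mathcal H$ equal the average of $z$ on each cell. The size $|y|$ is fixed given $h$ and the sample, and it stays away from zero if $h\neq0$. By the law of large numbers, uniformly in $z$,

$$\mathbb E_yF(y,z)\ge F(h,g_z)-o_P(1),\qquad\tfrac1n\textstyle\sum_i\psi(x_i)(\tilde y_i-z_i)=\langle\psi,\eta-g_z\rangle+o_P(1).$$

Choose $\theta_0$ with $\int|\theta_0^\top x-\psi|\,d\mu\le\epsilon$. Then $J_n(\theta_0)\ge V-3\epsilon-o_P(1)$. Since $J_n(\hat\theta)\ge J_n(\theta_0)-\frac{\lambda_n}2\|\theta_0\|^2$ and $\epsilon$ is arbitrary,

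$$J_n(\hat\theta)\ge V-o_P(1).\tag{10}$$

**Step 2: from the training sample to the test sample.** Define $J_n^\circ$ by (1) on the test sample. The function $W$ is permutation invariant and 1-Lipschitz for $|\cdot|$. Sorting both score vectors therefore gives

$$|J_n(\theta)-J_n^\circ(\theta)|\le\|\theta\|\Big(\tfrac1n\|X\tilde y-X^\circ\tilde y^\circ\|+\sup_{\|v\|\le1}d_1(v_\#\mu_n,v_\#\mu_n^\circ)\Big).$$

Both terms in parentheses have expectation $O(n^{-1/2})$, by a variance computation and (9). Thus

$$J_n^\circ(\hat\theta)=J_n(\hat\theta)+o_P(1).\tag{11}$$

**Step 3: from labelings to functions.** Order the test points by increasing $\eta(x_i^\circ)$. Let $\xi$ be the quantile function of $\eta(x)$. Couple $x\sim\mu$ with a uniform variable $U$ so that $\eta(x)=\xi(U)$, and set

$$\varphi_i(x):=\Pr\big(\tfrac{i-1}n<U\le\tfrac in\,\big|\,x\big).$$

Then $\sum_i\varphi_i=1$ and $|\varphi_i|=1/n$. Define $h_y:=\sum_iy_i\varphi_i\in\mathcal H$, and for $g\in\mathcal H$ define the vector $\Pi g:=(n\langle\varphi_i,g\rangle)_i\in[0,1]^n$. These maps satisfy $F(h_y,g)=F(y,\Pi g)$.

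The entry $(\Pi\eta)_i$ is the average of $\xi$ over the $i$-th interval. So $|\Pi\eta-(\eta(x_i^\circ))_i|$ is at most the $d_1$ distance between the true and empirical laws of $\eta(x)$, which is $O_P(n^{-1/2})$. The test labels are conditionally independent with means $\eta(x_i^\circ)$. Hence, for any vector $v\in[-1,1]^n$ chosen without seeing them,

$$\langle v,\tilde y^\circ-\Pi\eta\rangle=O_P(n^{-1/2}).\tag{12}$$

Since $|\tilde y^\circ|\to\pi>0$, it follows that

$$T_n=F(h_y,\eta)+o_P(1).\tag{13}$$

**Step 4: the test strategy is nearly maximin.** Let $\psi=X^{\circ\top}\hat\theta$ and $\tau=n^{-1/2}$, with $n\ge4$. For $g\in\mathcal H$, put $u=(1-\tau)\Pi g+\tau\mathbf 1$.

The cube intersected with $\{\sum_iz_i\ge\lfloor\sum_iu_i\rfloor\}$ has integral vertices. So there is a random binary $z$ with mean $u$ and $|z|\ge|u|-\frac1n\ge(1-\tau)|u|>0$. For every $y$,

$$\mathbb E_zF(y,z)\le\frac{F(y,u)}{1-\tau}\le F(y,u)+2\tau\le F(y,\Pi g)+4\tau.$$

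The test strategy satisfies $\mathbb E_yF(y,z)\ge W(\psi)+\langle\psi,z\rangle$ for every binary $z$, and $\|\psi\|_\infty\le B$. Therefore

$$\mathbb E_yF(h_y,g)\ge W(\psi)+\langle\psi,\Pi g\rangle-(B+4)\tau.$$

Let $p_n$ be the law of $h_y$ given the data. Average this inequality over any $q\in\mathcal Q(\eta)$, and apply (12) with $v=\psi/B$. Together with (10) and (11), this gives

$$V\ge G(p_n,\eta)\ge J_n^\circ(\hat\theta)-o_P(1)=J_n(\hat\theta)-o_P(1)\ge V-o_P(1).$$

This proves the first claim.

By compactness, every subsequence of the unconditional laws of $h_y$ has a further subsequence converging weakly to some $p$. For each $q\in\mathcal Q(\eta)$, the last display and the continuity of $h\mapsto\mathbb E_qF(h,g)$ give $\mathbb E_q\Psi_p\ge V$. So $p\in\mathcal M(\eta)$, and the second claim follows from (13). ∎

*Proof of Proposition 1.* Measure mass in units of the first group. A strategy is then a pair $(u,v)\in[0,1]\times[0,N]$ of positive masses in the two groups. Put $r=\eta_1\sigma/(1+\sigma)$. Let $q$ play $(0,0)$, $(1,b)$ and $(1,N)$ with probabilities $1-\eta_1$, $\eta_1-r$ and $r$. Its mean is $\eta$.

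We first find the predictor's best responses. Against $q$, the strategy $(u,v)$ earns

$$\Lambda(u,v)=2(\eta_1-r)\frac{u+bv/N}{u+v+1+b}+2r\frac{u+v}{u+v+1+N},$$

which is strictly increasing in $u$. Up to an additive constant,

$$\Lambda(1,v)=\frac{2(\eta_1-r)\big(1-b(b+2)/N\big)}{v+2+b}-\frac{2r(N+1)}{v+2+N}.$$

Both numerators are positive, and $(v+2+b)/(v+2+N)$ is strictly increasing. So the derivative vanishes at most once, and can change sign only from negative to positive. The definition of $\sigma$ is equivalent to $\Lambda(1,0)=\Lambda(1,N)$. Hence the best responses are exactly $(1,0)$ and $(1,N)$.

Next we find the adversary's best responses. Against a mixture of these two strategies with weights $\rho$ and $1-\rho$, it pays

$$\Psi(u,v)=\frac{2\rho u}{1+u+v}+\frac{2(1-\rho)(u+v)}{N+1+u+v}.$$

A direct computation gives

$$D(v):=\frac{\Psi(1,N)-\Psi(1,v)}{N-v}=\frac{1-\rho}{N+2+v}-\frac{2\rho}{(N+2)(v+2)}.$$

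The condition $D'(b)=0$ is equivalent to (6). When it holds, $D'$ changes from positive to negative at $b$, so $b$ maximizes $D$.

For this $\rho$, let $\ell(u,v)=(\Psi(1,N)-ND(b))\,u+D(b)\,v$. Then $\ell\le\Psi$ at $u=1$. The same holds at $u=0$, because $D(b)\le\frac{1-\rho}{N+2}\le\frac{2(1-\rho)}{N+1+v}$. Since $\Psi$ is concave in $u$, we get $\ell\le\Psi$ everywhere, with equality on the support of $q$. So $q$ is a best response within $\mathcal Q(\eta)$, and we have an equilibrium.

For uniqueness, note that any maximin strategy forms an equilibrium with $q$. It is therefore a mixture of the same two strategies, with some weight $\rho$. Move the atom $(1,b)$ of $q$ to a nearby $(1,v)$, give it probability $(\eta_1-r)\frac{N-b}{N-v}$, and adjust the probability of $(1,N)$. The mean is unchanged, and the payoff becomes $\eta_1\Psi(1,N)-(\eta_1-r)(N-b)D(v)$. Optimality of $q$ forces $D'(b)=0$, which is (6). ∎

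## C Proofs for Section 4

*Proof of Theorem 2.* By (4), $G(p,\eta)$ is at least the right side of (7). For the converse, fix $\psi\in L^\infty$ and let

$$m:=\max_{g\in\mathcal H}\{\langle\psi,g\rangle-\Psi_p(g)\}\ge0.$$

By (4), it suffices to find $\psi'$ feasible in (7) with $\langle\psi',\eta\rangle\ge\langle\psi,\eta\rangle-m$. If $m=0$, take $\psi'=\psi$. Otherwise we truncate $\psi$.

For $l>0$, define

$$w_l:=\mathbb E_{h\sim p}\frac{2h}{|h|+l},\qquad A_l:=\{\psi>w_l\},\qquad e(l):=\int(\psi-w_l)_+\,d\mu.$$

The function $w_l$ is nonnegative, bounded and nonincreasing in $l$, and $e$ is continuous. Also $\Psi_p(g)=\langle w_{|g|},g\rangle$ for $g\ne0$.

If $\mu(A_l)\ge l$, then $e(l)\le\langle\psi-w_{\mu(A_l)},1_{A_l}\rangle\le m$. Otherwise $e(l)\le l\|\psi\|_\infty$. So $e(l)\le m$ for all small $l$. Let $l$ be the largest number in $(0,1]$ with $e(l)\le m$, and set $\psi':=\min(\psi,w_l)$. Since $\eta\le1$, we have $\langle\psi',\eta\rangle\ge\langle\psi,\eta\rangle-m$.

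It remains to check feasibility. If $|g|\le l$, then $\langle\psi',g\rangle\le\langle w_l,g\rangle\le\Psi_p(g)$.

If $|g|>l$, then $l<1$, so $e(l)=m$. Put $\hat g:=\max(g,1_{A_l})$. Then $|\hat g|\ge|g|>l$, and $\hat g-g$ is supported on $A_l$, where $\psi'=w_l$. Hence

$$\langle\psi',\hat g\rangle=\langle\psi,\hat g\rangle-m\le\Psi_p(\hat g)\le\langle w_{|g|},g\rangle+\langle w_l,\hat g-g\rangle=\Psi_p(g)+\langle\psi',\hat g-g\rangle.$$

This gives $\langle\psi',g\rangle\le\Psi_p(g)$ and proves (7).

The feasible set in (7) does not depend on $\eta$. So $G(p,c\eta)=c\,G(p,\eta)$ for every $p$, and the remaining claims follow. ∎

The next lemma uses rearrangement arguments of the kind found in [20].

**Lemma 2.** *Under the hypothesis of Theorem 3 on $\eta$, there is at most one $t\in(0,\bar\eta)$ for which the point mass at $1_{\{\eta>t\}}$ belongs to $\mathcal M(\eta)$.*

*Proof.* Suppose that $t_1>t_2$ both qualify. Let $A_i=\{\eta>t_i\}$ and $k_i=\mu(A_i)$, so that $0<k_1<k_2$. A minimizer $q$ in (5) minimizes $\mathbb E_qF(1_{A_i},g)$ over $\mathcal Q(\eta)$ for both $i$.

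Draw $g$ and $g'$ independently from $q$. For either $i$, no measurable replacement of $(g,g')$ by a pair in $\mathcal H$ with the same sum can lower $F(1_{A_i},g)+F(1_{A_i},g')$ with positive probability. Otherwise we could apply it whenever it helps and output a random member of the pair, improving on $q$.

Let $a=\int_{A_2}g\,d\mu$ and $b=|g|-a$, and define $a',b'$ likewise. Then $F(1_{A_2},g)=f(a,b):=2a/(k_2+a+b)$. The derivative

$$f_a=\frac{2(k_2+b)}{(k_2+a+b)^2}$$

is strictly decreasing in each argument on $[0,k_2]\times[0,\infty)$. Two facts therefore hold almost surely.

**(I)** *If $a>a'$, then $b\ge b'$.* Otherwise, swapping $g$ and $g'$ outside $A_2$ lowers the total payoff by $\int_{a'}^a[f_a(t,b)-f_a(t,b')]\,dt>0$.

**(II)** *If $a\ge a'$, then $(1-g)g'=0$ on $A_2$.* We may assume $b\ge b'$, either by (I) or, when $a=a'$, by a swap outside $A_2$ that costs nothing. Transfer $\min(1-g,g')1_{A_2}$ from $g'$ to $g$. If the transferred mass $e$ is positive, the total payoff changes by $\int_0^e[f_a(a+t,b)-f_a(a'-t,b')]\,dt<0$.

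Let $E_t$ be an event of probability $t$ on which $a$ takes its largest values, with ties broken at random. By (II) and independence, the nonnegative functions $\mathbb E[(1-g)1_{E_t}]$ and $\mathbb E[g1_{E_t^c}]$ have zero product on $A_2$. Their difference is $t-\eta$. Hence

$$\mathbb E[(1-g)1_{E_t}]=(t-\eta)_+\quad\text{on }A_2.$$

On $E_{t_2}$ we therefore have $g=1$ on $A_2$. On $E_{t_1}$ we have $g=1$ on $A_1$. Moreover, $a<k_2$ on a part of $E_{t_1}$ of positive probability, because $\int_{A_2}(t_1-\eta)_+\,d\mu>0$.

So with positive probability, $g=g'=1$ on $A_1$ and $a>a'$. By (I), we then have $|g|>|g'|$. For such functions $F(1_{A_1},g)=2k_1/(k_1+|g|)$, which is strictly convex in $|g|$. Replacing both by $(g+g')/2$ lowers the total payoff of $1_{A_1}$, a contradiction. ∎

*Proof of Theorem 3.* The threshold

$$t_c:=\frac{F^*(c\eta)}{2c}=\max_{h\in\mathcal H}\frac{\langle h,\eta\rangle}{|h|+c\pi}$$

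lies in $(0,\bar\eta)$ and is strictly decreasing in $c$. By (2) and the absence of atoms, $1_{\{\eta>t_c\}}$ is the only optimal classifier for $c\eta$.

If $\limsup\mathbb ET_n\ge F^*(c\eta)$, then by Theorem 1 the point mass at this classifier belongs to $\mathcal M(c\eta)$. By Theorem 2, it belongs to $\mathcal M(\eta)$. Lemma 2 allows this for at most one $c$. ∎

*Proof of Corollary 1.* The training labels have class probability $c\eta$, and the prediction does not use the test labels. The ordering and the functions $\varphi_i$ in Appendix B can be taken to be the same for $\eta$ and $c\eta$. The proof of Theorem 1 thus places every limit law of $h_y$ in $\mathcal M(c\eta)=\mathcal M(\eta)$. Now apply (13) to the intact test labels. ∎

## D Proofs for Section 5

For $h\ne0$, let $P(h)=\langle h,\eta\rangle/|h|$ be the precision and $R(h)=\langle h,\eta\rangle/\pi$ the recall. We set $R(0)=0$ and write $V=V(\eta)$.

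**Lemma 3.** *For every $h\neq0$, we have $V\ge2P(h)R(h)/(1+R(h))$.*

*Proof.* Let $g\sim q\in\mathcal Q(\eta)$, $k=|h|$ and $a=\langle h,g\rangle\le k$. We may assume $\mathbb Ea>0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{2a}{k+|g|}\ge\frac{2(\mathbb Ea)^2}{\mathbb E[a(k+|g|)]}\ge\frac{2(\mathbb Ea)^2}{k(\mathbb Ea+\pi)}.$$

Substituting $\mathbb Ea=\langle h,\eta\rangle$ gives the claim. ∎

*Proof of Theorem 4.* **Part 1.** Let $f=F^*$. For an optimal $h$, put $u=1/P(h)$ and $v=1/R(h)$. Then $u+v=2/f$ and $v\ge1$, and Lemma 3 gives $V\ge2/(u(1+v))$. Under these constraints, $u(1+v)$ is largest at $v=\max(1,\frac1f-\frac12)$, where the bound equals $\Gamma(f)$.

For equality, take this extremal pair $(u,v)$, which has $u\ge1$. Consider two groups with masses in the ratio $1:N$, and let

$$\eta^0=\Big(1,\frac{v-1}N\Big),\qquad\eta=\frac{\eta^0}u,\qquad N\ge v^2.$$

By (2), selecting the first group is optimal for both $\eta^0$ and $\eta$, with scores $2/(1+v)$ and $f$ respectively. Theorem 2 then gives $V(\eta)=V(\eta^0)/u\le F^*(\eta^0)/u=\Gamma(f)$.

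**Part 2.** Take $p\in\mathcal M(\eta)$ and a minimizer $q$ in (5). Then $\mathbb E_qF(h,g)\le V$ for all $h$, with equality $p$-almost surely. Since $V>0$ and $\mathbb E_qF(h,g)\le2P(h)$, we have $P(h)\ge V/2$ almost surely. We now bound the recall by perturbing $q$.

Let $Z=\{\eta\le2V\}$. If $Z^c$ is not null, its precision exceeds $2V$, so Lemma 3 forces its recall to be at most $1/3$. In either case $\int_Z\eta\,d\mu\ge2\pi/3$.

Put $\tau=\delta/12$. For $g\sim q$, define $g_\tau:=g+\tau(\eta-g)1_Z$. This function lies in $\mathcal H$, has mean $\eta$, and satisfies

$$\langle h,g_\tau\rangle\le\langle h,g\rangle+2\tau V|h|,\qquad|g_\tau|\ge(1-\tau)|g|+\tfrac23\tau\pi.$$

For every $h$, we obtain the two bounds

$$\mathbb EF(h,g_\tau)\le\frac V{1-\tau}+4\tau V\le(1+6\tau)V,\qquad\mathbb EF(h,g_\tau)\le\frac{3R(h)}\tau.$$

Let $p_0$ be the probability under $p$ that $R(h)\le\tau V/6=\delta V/72$. Since $p$ is maximin,

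$$V\le p_0\,\frac V2+(1-p_0)(1+6\tau)V,$$

so $p_0\le12\tau=\delta$.

The F-score is at least the smaller of precision and recall. Hence $F(h,\eta)\le\delta V/72$ has probability at most $\delta$ under $p$. The claim follows from $V\ge(F^*)^2$, Theorem 1 and the portmanteau theorem.

**Part 3.** In Proposition 1, take $N=(b+2)^2/\delta$ and $\eta_1=\delta/(4(b+2))$. By (6), $\rho\le\delta/2$. Since $\sigma\le2/(b+2)$ and $b/N\le1/(b+2)$,

$$M:=\eta_1+N\eta_2\le\eta_1+\tfrac34<1.$$

The first group scores $2\eta_1/(1+M)$, and no classifier has precision above $\eta_1$. So $\eta_1\le F^*\le2\eta_1$. By continuity in $b>0$, the value $F^*$ covers $(0,\delta/8)$. Labeling everything positive scores

$$\frac{2M}{N+1+M}<\frac2N=\frac{32\eta_1^2}\delta\le\frac{32(F^*)^2}\delta.$$

The limiting predictor does this with probability $1-\rho\ge1-\delta$, and Theorem 1 completes the proof. ∎

In the last example, $\lim\mathbb ET_n\le\delta F^*+32(F^*)^2/\delta$. For $F^*<1/64$ we may take $\delta=\sqrt{F^*}$, which gives the bound $33(F^*)^{3/2}$ quoted in Section 7.

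## E Proofs for Section 6

*Proof of Theorem 5.* We begin with (8). When $|z|=s$, we have $F(y,z)=\langle w_y,z\rangle$ with $w_y=2y/(|y|+s)$. The convex hull of these $z$ is the minimizer's domain in (8).

Each $w_y$ lies in the maximizer's domain. Conversely, take any $w$ in that domain and let $y(t)=1_{\{w>t\}}$. Then

$$w=\int_0^{\|w\|_\infty}\frac{|y(t)|+s}2\,w_{y(t)}\,dt.$$

The weights sum to $(|w|+s\|w\|_\infty)/2\le1$, and the remaining weight can be placed on $y=0$. This proves (8) and shows how to sample a prediction from $w$.

For consistency, define $J_n$ and $J_n^\circ$ using $W_s$. The labeling $z=\tilde y$ is still feasible in training, so $\|\hat\theta\|\le B$ as before. Step 2 of Appendix B holds uniformly in $s$.

Let $h^*=1_{\{\eta>F^*/2\}}$ and $\psi^*=2h^*/(|h^*|+\pi)$, so that $\langle\psi^*,\eta\rangle=F^*$. For $y_i=h^*(x_i)$, the law of large numbers gives

$$F(y,z)=\tfrac1n\textstyle\sum_i\psi^*(x_i)z_i+o_P(1)$$

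uniformly over $|z|=s$. Approximating $\psi^*$ by $\theta_0^\top x$ as in Step 1 yields $J_n(\hat\theta)\ge F^*-o_P(1)$. By (11), the same bound holds for $J_n^\circ(\hat\theta)$.

Flip as few entries of $\tilde y^\circ$ as possible to obtain $z$ with $|z|=s$. Then $|z-\tilde y^\circ|=O_P(n^{-1/2})$. Let $\psi=X^{\circ\top}\hat\theta$. Since $s\to\pi>0$ and $B=o(\sqrt n)$,

$$\mathbb E_yF(y,\tilde y^\circ)\ge\mathbb E_yF(y,z)-o_P(1)\ge W_s(\psi)+\langle\psi,z\rangle-o_P(1)=J_n^\circ(\hat\theta)-o_P(1).$$

Thus $\liminf\mathbb ET_n\ge F^*$. Equation (13) holds for any prediction made without the test labels, so also $T_n\le F^*+o_P(1)$. Since $T_n\in[0,1]$, these two bounds imply $T_n\to F^*$ in probability. ∎
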